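# MosaicMuon: Random Cores Reach the Communication Limit of All Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed versions of Muon save communication in experiments, but their convergence bounds pay for smaller messages with more steps or retain an uncontrolled compression error. How much communication does Muon's geometry require? We answer this question for star-convex functions of an $m\times n$ matrix that are $L$-smooth in the spectral norm and have a minimizer of spectral norm at most $D$. We propose MosaicMuon, which transmits several mutually orthogonal cores in bases drawn from a shared seed. It reaches error $\varepsilon$ after sending $O(mn\sqrt{LD^2/\varepsilon})$ numbers per worker, with the optimal number of stochastic gradients. Sending every gradient in full costs $\Omega(mnLD^2/\varepsilon)$. We then prove that, in high dimension, every protocol needs $\Omega(mn\sqrt{LD^2/\varepsilon})$ bits, whatever its compressors, bases, local computation and number of rounds. This follows from an unrestricted two-party lower bound of $\Omega(d\sqrt\kappa)$ bits for quadratics with condition number $\kappa$. Thus compression gives a polynomial saving in the spectral geometry, while for two workers in the Euclidean geometry it can save only the word length.

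## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum, which is steepest descent in the spectral norm. In data-parallel training, every step requires the workers to average a full matrix.

StructMuon (Anonymous, 2027) replaces this matrix by a small core $U^\top GV$ and a sparse residual. The workers derive $U$ and $V$ from the optimizer's history, so no basis is transmitted. The reported savings are large, and that paper attributes them to the optimizer's structure. Its theorems do not establish a saving. The contraction constant comes from the residual compressor alone, and the gradient missed by the bases remains as a term in the bound.

Two questions remain. Does Muon's geometry allow a provable reduction in total communication? And how much could any choice of bases, compressors or local steps achieve?

We answer both. The algorithm rests on the fact that cores with orthogonal row and column spaces share one spectral-norm budget. A random family of such cores finds a good descent direction whenever the gradient is concentrated on few singular directions. What it misses is spread over many directions and can be sent with a delay.

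The lower bound follows the conditional means of two random orthogonal matrices as the transcript grows. Their product behaves like a nilpotent matrix, which cannot have a nearly fixed vector unless its nuclear norm is large.

Our contributions are as follows.

- **Random cores.** On every input, our cores give a constant fraction of the descent of an exact truncated SVD, at a smaller payload (Proposition 1).
- **MosaicMuon algorithm.** With $T$ steps and $S$ numbers sent per worker, the error is
$$O\Big(\frac{LD^2}{T}+LD^2\Big(\frac{mn}{S}\Big)^2+\sigma D\sqrt{\frac mT}\Big),$$
with no logarithms and no heterogeneity assumption (Theorem 1). The dependence on $S$ is accelerated, although the dependence on $T$ cannot be.
- **Lower bounds for all protocols.** Two parties with unlimited computation need $\Omega(d\sqrt\kappa)$ bits to minimize the sum of their quadratics (Theorem 2). All three terms above are necessary when $S$ counts bits (Theorem 3).

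## 2 Related Work

PowerSGD (Vogels et al., 2019) transmits low-rank factors, while TSR-Adam (Dang et al., 2026) and StructMuon transmit one core. Compressed Muon is analyzed by Gruntkowska et al. (2025), Qian et al. (2026) and Bystrov et al. (2026). Their nonconvex bounds do not improve on the $mn/\varepsilon^2$ numbers used by large-batch Muon. Kovalev (2025) treats uncompressed Muon under star-convexity. MuonBP (Khaled et al., 2025) orthogonalizes fixed model shards between periodic full steps.

For Euclidean convex problems, Iosub & Levy (2026) keep the optimal noise term with total communication of order $d/\varepsilon$. Accelerated random-direction and coordinate methods (Nesterov & Spokoiny, 2017; Sidford & Tian, 2018) use little information per step but take a dimension-dependent number of steps. Yue et al. (2023) show that random sketches benefit from a small Hessian trace. Optimizing two resources at different rates is the theme of gradient sliding (Lan & Zhou, 2016).

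For unrestricted protocols, Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) prove bounds that are linear in $d$ up to logarithms and logarithmic in the accuracy. The bounds involving $\sqrt\kappa$ of Arjevani & Shamir (2015) and He et al. (2023) restrict the algorithm or fix the compressor. Tyurin (2026) lists the removal of similar restrictions as an open direction. We know of no earlier $\Omega(d\sqrt\kappa)$ bound without them. Our proof borrows from Girish et al. (2023) the idea of adding messages that keep the posterior variance small.

The $1/T$ barrier in this geometry is due, up to logarithms, to Guzmán & Nemirovski (2015) and Diakonikolas & Guzmán (2020). We use their chain with a different smoothing to remove the logarithm.

## 3 The Proposed Algorithm

We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\|\cdot\|_*$ for the nuclear norm. The singular values of $G$ are $s_1(G)\ge s_2(G)\ge\cdots$. The map $\mathrm{clip}_\rho$ replaces each singular value $s$ by $\min\{s,\rho\}$. The letters $c,C$ denote positive universal constants.

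Let $k\le m\le n$ and $r=m/k$. We assume that $k$ divides $m$ and $n$. Padding with zeros ensures this and at most doubles each dimension.

### 3.1 Random cores

Draw independent Haar matrices $U\in O(m)$ and $V\in O(n)$ from a shared seed. Split each into $k$ equal column blocks, and set
$$\Pi(G)=\sum_{j=1}^kU_j\,(U_j^\top GV_j)\,V_j^\top .$$
This is an orthogonal projection, and $\mathbb E\|\Pi(G)\|_F^2=\|G\|_F^2/k$. The $k$ cores $U_j^\top GV_j$ hold $rn$ numbers, fewer than two rank-$r$ factors. The polar factor of $\Pi(G)$ has inner product $\|\Pi(G)\|_*$ with $G$.

**Proposition 1 (Descent retained by random cores).** *For every $G$,*
$$\mathbb E\|\Pi(G)\|_*\ge\frac1{\sqrt{12}}\max\Big\{\sum_{i\le r}s_i(G),\ \|G\|_F,\ \frac{\|G\|_*}{\sqrt k}\Big\}.$$

The first entry is the largest inner product of $G$ with a rank-$r$ matrix of unit spectral norm. The analogous comparison for StructMuon (its Corollary 2, on reconstruction error) needs an input aligned with the history and a condition on its spectrum. Proposition 1 needs neither.

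### 3.2 Delayed history

Time is divided into epochs of $k$ steps. Each worker sums its inputs over the current epoch in a memory $H_i$, and the first channel sends the cores of this memory. At the end of the epoch the memory is frozen. The second channel sends it in full during the next epoch, one slice of $mn/k$ entries per step.

The delayed sums drive a dual averaging step (Nesterov, 2009), and the cores supply a correction that offsets the delay. Given $D,\lambda>0$ and a variance bound $v\ge0$, set
$$\mu=16k\lambda,\qquad\gamma=\min\Big\{\frac{m}{1024k^2\lambda},\ \frac D{16}\sqrt{\frac mv}\Big\},$$
$$\varphi(Y)=\max_W\{\langle Y,W\rangle-\omega(W)\},\qquad\omega(W)=\frac{\|W\|_F^2}{128k\gamma}+\frac\mu2\|W\|^2 .$$
The maximizer is $\nabla\varphi(Y)=\mathrm{clip}_\rho(64k\gamma Y)$, where $\rho$ solves $\sum_i(s_i(Y)-\rho/(64k\gamma))_+=\mu\rho$. Like Muon, this map equalizes the large singular values. It is linear on the small ones, which limits the effect of noise. It preserves the range of $\Pi$.

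### 3.3 The MosaicMuon algorithm

A quantity without a worker index is the average over workers.

> **Algorithm 1** MosaicMuon
>
> Set $X^0=0$. For $t=1,\dots,T$:
> 1. Worker $i$ samples a stochastic gradient $G_i^t$ at $X^{t-1}$.
> 2. Call Algorithm 2 with $\Delta_i^t=tG_i^t$ to obtain $P^t$.
> 3. Set $X^t=\big(1-\frac2{t+1}\big)X^{t-1}+\frac2{t+1}P^t$.

> **Algorithm 2** Direction at step $t=(e-1)k+s$, where $1\le s\le k$
> 1. Set $H_i^t=\Delta_i^t$ if $s=1$, and $H_i^t=H_i^{t-1}+\Delta_i^t$ otherwise.
> 2. Draw a fresh $\Pi_t$. All-reduce the cores of $H_i^t$ and slice $s$ of $B_{i,e-1}$, where $B_{i,0}=0$.
> 3. Set $Q^t=\nabla\varphi(\Pi_t(H^t))$ and $Z_{e-2}=\mathrm{clip}_D\big(-\gamma\sum_{1\le j\le e-2}B_j\big)$.
> 4. If $s=k$, set $B_{i,e}=H_i^t$.
> 5. Return $P^t=Z_{e-2}-w_tQ^t$, where $w_t=2-(s-1)/k$.

Each step uses one all-reduce of $2mn/k$ numbers. Every worker computes $P^t$ locally, so no dense broadcast is needed. The messages are linear in the local gradients, so the iterates depend only on their average.

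## 4 Theory

All proofs are in Appendix A.

### 4.1 Setup and assumptions

Let $f=N^{-1}\sum_{i=1}^Nf_i$.

**Assumption 1 (Spectral smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$ for all $X,Y$.

**Assumption 2 (Stochastic gradients).** Given the past, the averaged stochastic gradient at $X$ has mean $\nabla f(X)$ and Frobenius variance at most $\sigma^2$.

**Assumption 3 (Star-convexity).** There is a global minimizer $X^\star$ with $\|X^\star\|\le D$ such that $\langle\nabla f(X),X-X^\star\rangle\ge f(X)-f^\star$ for all $X$.

For independent workers, $\sigma^2$ is the local variance divided by $N$. We assume nothing about the differences between the $f_i$.

### 4.2 Convergence

The guarantee for Algorithm 2 does not refer to an objective.

**Lemma 1 (Direction guarantee).** *Let $k$ divide $T$. Let $\Delta^t$ be adapted square-integrable inputs with conditional means $\Gamma^t$, and suppose $\sum_t\mathbb E\|\Delta^t-\Gamma^t\|_F^2\le v$. Then*
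$$\mathbb E\Big[\sum_t\langle\Gamma^t,P^t\rangle+\lambda\sum_t\|P^t\|^2+D\Big\|\sum_t\Delta^t\Big\|_*\Big]\le\mathcal R:=4098\lambda D^2(T+k^2)+16D\sqrt{mv}.$$

**Theorem 1 (Accelerated communication).** *Suppose Assumptions 1–3 hold and $k$ divides $T$. With $\lambda=15L$ and $v=\sigma^2T^3$, MosaicMuon sends $S=2mnT/k$ numbers per worker, and*
$$\mathbb Ef(X^T)-f^\star\le CLD^2\Big(\frac1T+\frac{k^2}{T^2}\Big)+32\sigma D\sqrt{\frac mT}.$$

**Remark 1 (Cost of accuracy $\varepsilon\le LD^2$).** Take $k=\lceil C\sqrt{LD^2/\varepsilon}\rceil$, assumed to be at most $m$. Take $T=k^2$ and use minibatches to make the last term at most $\varepsilon/2$. Each worker then uses
$$O\Big(\frac{LD^2}\varepsilon\Big)\text{ rounds},\qquad O\Big(\frac{LD^2}\varepsilon+\frac{m\sigma^2D^2}{\varepsilon^2}\Big)\text{ gradients},\qquad O\Big(mn\sqrt{\frac{LD^2}\varepsilon}\Big)\text{ numbers}.$$
Under a growth bound on the local gradients, logarithmically many bits per number suffice (Appendix A.3).

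Lemma 1 also applies without star-convexity, through the conversion of Cutkosky et al. (2023).

**Corollary 1 (Nonconvex stationarity).** *Suppose Assumptions 1–2 hold, $f(X^0)-\inf f\le\Delta_0$, and $\|\nabla f(X+E)-\nabla f(X)-\nabla^2f(X)[E]\|_*\le\frac{L_2}2\|E\|^2$ for all $X,E$. Iterate $X^t=X^{t-1}+P^t$ with inputs $\Delta_i^t=G_i^t$, restarting Algorithm 2 after each window of $k^2$ steps. Let $k^2$ divide $T$, and take $\lambda=L$, $v=\sigma^2k^2$ and $D\le L/(L_2k^4)$. If $\bar X$ is the mean query point of a uniformly random window, then*
$$\mathbb E\|\nabla f(\bar X)\|_*\le\frac{\Delta_0}{DT}+CLD+\frac{17\sigma\sqrt m}{k}.$$

Take $D=\varepsilon/L$ and $k=\lfloor(L^2/(L_2\varepsilon))^{1/4}\rfloor$, assumed to lie in $[1,m]$. With minibatches, stationarity $O(\varepsilon)$ costs $O\big(mn(\Delta_0L^{1/2}L_2^{1/4}\varepsilon^{-7/4}+k)\big)$ numbers.

### 4.3 Lower bounds

In the next theorem each party knows its own function completely. Messages are arbitrary and the number of rounds is unlimited. The output is a function of the transcript and the shared randomness.

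**Theorem 2 (Two-party lower bound).** *Let $\kappa\ge C$ and $d\ge C\kappa^{16}$. There is a distribution over pairs of strongly convex quadratics $F_1,F_2$ on $\mathbb R^{2d}$ with the following properties. The functions $F_1$, $F_2$ and $F=(F_1+F_2)/2$ have condition number at most $\kappa$. For every randomized protocol that exchanges at most $cd\sqrt\kappa$ bits, with probability at least $0.9$ its output $z$ satisfies*
$$F(z)-F^\star\ge\tfrac1{49}\big(F(0)-F^\star\big).$$

Uncompressed accelerated gradient descent beats this accuracy with $O(d\sqrt\kappa)$ numbers. It is therefore optimal for two workers, up to the word length.

A *$(T,S)$-protocol* lets each worker evaluate at most $T$ stochastic gradients of its own function, at any points it chooses. On every admissible instance, each worker broadcasts at most $S$ bits in expectation. There is no other restriction. The definition covers history bases, error feedback, quantization and local steps.

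**Theorem 3 (Optimality).** *Let $N\ge2$, $m>T$ and $n\ge CT^{16}$. For every $(T,S)$-protocol there is an instance satisfying Assumptions 1–3, with all $f_i$ convex, on which its output $\widehat X$ obeys*
$$\mathbb Ef(\widehat X)-f^\star\ge c\min\Big\{LD^2,\ \frac{LD^2}T+LD^2\Big(\frac{mn}S\Big)^2+\sigma D\sqrt{\frac mT}\Big\}.$$

In this regime MosaicMuon is optimal in gradient evaluations up to a constant, and simultaneously optimal in communication up to the word length. The first term also shows that a method which transmits every gradient in full must send $\Omega(mnLD^2/\varepsilon)$ numbers.

## 5 Conclusion

In Muon's geometry, the optimal total communication grows as $\varepsilon^{-1/2}$, although the number of gradients must grow at least as $\varepsilon^{-1}$. Bases drawn from a seed attain this rate. History bases may do better on particular problems, but they cannot improve the worst case beyond the word length.

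We report no experiments. Our constants and the dimension required by the lower bounds are large and have not been optimized. The word-length gap and the optimality of Corollary 1 remain open.

## References

- Anonymous. StructMuon: Compact core communication by reusing Muon history subspaces. Submitted to ICLR, 2027.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- D. Bystrov et al. Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434, 2026.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- S. Dang et al. From $O(mn)$ to $O(r^2)$: Two-sided low-rank communication for Adam in distributed training with memory efficiency. arXiv:2602.08007, 2026.
- P. Diaconis and S. Evans. Linear functionals of eigenvalues of random matrices. Trans. AMS, 2001.
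- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.
- U. Girish, M. Sinha, A. Tal and K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.
- K. Gruntkowska et al. Error feedback for Muon and friends. arXiv:2510.00643, 2025.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- Y. He, X. Huang and K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? NeurIPS, 2023.
- R. Iosub and K. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- A. Khaled et al. MuonBP: Faster Muon via block-periodic orthogonalization. arXiv:2510.16981, 2025.
- J. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
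- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. SIAM J. Optim., 2016.
- Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program., 2009.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.
- X. Qian et al. Communication-efficient Gluon in federated learning. arXiv:2604.10689, 2026.
- A. Sidford and K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. FOCS, 2018.
- J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- T. Vogels, S. P. Karimireddy and M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. NeurIPS, 2019.
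- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. Preprint, 2023.

## A Appendix

### A.1 Random cores

**Lemma 2 (Lifting into the cores).** *Let $\|W\|\le D$, $w=\|W\|_F^2$ and $\rho^2=2D^2+w/r$. Then $\widehat W=\mathrm{clip}_\rho(k\Pi(W))$ lies in the range of $\Pi$, and*
$$\|\widehat W\|\le\rho,\qquad\mathbb E\|\widehat W\|_F^2\le kw,\qquad\mathbb E\langle W,\widehat W\rangle\ge w/2.$$

*Proof.* Put $Y=k\Pi(W)$, so that $\mathbb E\|Y\|_F^2=kw$. Only the last claim needs an argument. We first bound the fourth moment of $Y$.

Let $\Omega$ be a standard Gaussian $kp\times p$ matrix, and let $P$ project onto its range. Then $P$ is a Haar projector, and $\mathbb E[\Omega\Omega^\top\mid P]=kpP$. For $M\succeq0$, both $\mathrm{tr}(PMPM)$ and $(\mathrm{tr}\,PM)^2$ are convex in symmetric $P$. Jensen's inequality and the Gaussian fourth moments give
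$$k^2\,\mathbb E\,\mathrm{tr}(PMPM)\le\big(1+\tfrac1p\big)\mathrm{tr}M^2+\tfrac1p(\mathrm{tr}M)^2,\qquad k^2\,\mathbb E(\mathrm{tr}PM)^2\le(\mathrm{tr}M)^2+\tfrac2p\,\mathrm{tr}M^2 .$$
Apply the first bound with $P=U_1U_1^\top$, $p=r$ and $M=WV_1V_1^\top W^\top$. Then apply both with $P=V_1V_1^\top$, $p=n/k\ge r$ and $M=W^\top W$, for which $\mathrm{tr}M^2\le D^2w$. This gives
$$k^4\,\mathbb E\sum_is_i(U_1^\top WV_1)^4\le6D^2w+3w^2/r=3w\rho^2 .$$
Summing over the $k$ cores, $\mathbb E\sum_is_i(Y)^4\le3kw\rho^2$.

For $y\ge0$ we have $y\min\{y,\rho\}\ge y^2-y^4/(6\rho^2)$, because $\max_{x\ge1}(x-1)/x^3=4/27<1/6$. Hence
$$\mathbb E\langle W,\widehat W\rangle=k^{-1}\mathbb E\langle Y,\widehat W\rangle\ge w-w/2.\qquad\square$$

**Property 1.** *Let $\Phi$ be convex and invariant under left and right orthogonal maps. Let $H=\sum_is_iu_iv_i^\top$ be an SVD, let $J_j=\sum_{i\le j}u_iv_i^\top$, and let $\bar s_j$ be the mean of $s_1,\dots,s_j$. Then $\Phi(H)\ge\Phi(\bar s_jJ_j)$ and $\Phi(H)\ge\Phi(\sum_{i>j}s_iu_iv_i^\top)$.*

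This follows by averaging over sign changes and permutations of the $s_i$.

*Proof of Proposition 1.* For $\|W\|\le1$, Lemma 2 and duality give $\mathbb E\|\Pi(W)\|_*\ge w/(2\sqrt{2+w/r})$. The choice $W=G/\|G\|_F$ gives the second entry. The choices $W=J_r$ and $W=J_m$ give the other two, by Property 1 applied to $\mathbb E\|\Pi(\cdot)\|_*$. $\square$

### A.2 Proof of Lemma 1

Define
$$\mathcal E(H)=\sum_i\min\{\gamma s_i(H)^2,\ Ds_i(H)\},\qquad\Phi(H)=\mathbb E_\Pi\,\varphi(\Pi(H)).$$
The first function measures the cost of the delay, and the second measures the gain from the cores.

**Lemma 3 (Cost of delay).** *On every sample path,*
$$\sum_e\langle B_e,Z_{e-2}\rangle+D\Big\|\sum_eB_e\Big\|_*\le\frac{mD^2}{2\gamma}+2\sum_e\mathcal E(B_e).$$

*Proof.* The matrix $Z_e$ minimizes $\ell_e(Z)=\sum_{j\le e}\langle B_j,Z\rangle+\|Z\|_F^2/(2\gamma)$ over $\|Z\|\le D$, and $Z_{-1}=Z_0=0$. Strong convexity gives
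$$\ell_e(Z_e)\ge\ell_{e-1}(Z_{e-1})+\langle B_e,Z_e\rangle+\|Z_e-Z_{e-1}\|_F^2/(2\gamma).$$
Sum over $e$. The final minimum is at most $mD^2/(2\gamma)-D\|\sum_eB_e\|_*$.

Put $W_e=Z_{e-2}-Z_e$. Then $\|W_e\|\le2D$ and $\sum_e\|W_e\|_F^2\le4\sum_e\|Z_e-Z_{e-1}\|_F^2$. The left side of the lemma is therefore at most
$$\frac{mD^2}{2\gamma}+\sum_e\Big(\langle B_e,W_e\rangle-\frac{\|W_e\|_F^2}{8\gamma}\Big).$$
By von Neumann's trace inequality, each summand is at most $\sum_i\min\{2\gamma s_i(B_e)^2,2Ds_i(B_e)\}$. $\square$

**Lemma 4 (The gain covers the cost).** *For every $H$, $\ \Phi(H)\ge2\mathcal E(H)-256\mu D^2$.*

*Proof.* Let $j$ count the singular values of $H$ above $D/\gamma$. Consider the pairs
$$(\theta,W)=\Big(\frac1\gamma,\ \gamma\sum_{i>j}s_iu_iv_i^\top\Big)\qquad\text{and, if }j\ge1,\qquad(\theta,W)=\Big(\frac{\bar s_j}D,\ DJ_j\Big).$$
Both have $\theta\ge1/\gamma$ and $\|W\|\le D$, and Property 1 gives $\Phi(H)\ge\Phi(\theta W)$. Their values of $\theta\|W\|_F^2$ sum to $\mathcal E(H)$. Choose one with $\theta w\ge\mathcal E(H)/2$, where $w=\|W\|_F^2$.

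Insert $16\widehat W$ from Lemma 2 into the maximum defining $\varphi(\Pi(\theta W))$. Since $\mu\gamma\le r/64$,
$$\Phi(\theta W)\ge8\theta w-\frac{2w}\gamma-128\mu\Big(2D^2+\frac wr\Big)\ge8\theta w-\frac{4w}\gamma-256\mu D^2\ge4\theta w-256\mu D^2.\qquad\square$$

*Proof of Lemma 1.* Since $\omega$ is strongly convex, $\nabla\varphi$ is $64k\gamma$-Lipschitz in the Frobenius norm. Since $\nabla\varphi$ preserves the range of $\Pi$, we have $\nabla\Phi(H)=\mathbb E_\Pi\nabla\varphi(\Pi(H))$. Consequently,
$$\langle\nabla\Phi(H+E)-\nabla\Phi(H),E\rangle\le64k\gamma\,\mathbb E\|\Pi(E)\|_F^2=64\gamma\|E\|_F^2.\tag{1}$$

Let $\xi^t=\Delta^t-\Gamma^t$. The matrix $H^t-\xi^t$ is determined by the past, and $\Pi_t$ is fresh. Convexity of $\Phi$ and (1) give
$$\begin{aligned}\mathbb E\langle\Gamma^t,Q^t\rangle&=\mathbb E\langle\Delta^t,\nabla\Phi(H^t)\rangle-\mathbb E\langle\xi^t,\nabla\Phi(H^t)-\nabla\Phi(H^t-\xi^t)\rangle\\&\ge\mathbb E[\Phi(H^t)-\Phi(H^t-\Delta^t)]-64\gamma\,\mathbb E\|\xi^t\|_F^2 .\end{aligned}$$
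Within an epoch, the weights decrease by $1/k$ per step and end at $1+1/k$. Also $\Phi(0)=0$. Summation by parts yields
$$\sum_tw_t\,\mathbb E\langle\Gamma^t,Q^t\rangle\ge\sum_e\mathbb E\Phi(B_e)+\frac1k\sum_t\mathbb E\Phi(H^t)-128\gamma v.\tag{2}$$

The function $\omega$ is homogeneous of degree two, so $\omega(\nabla\varphi(Y))=\varphi(Y)$. Hence $\mathbb E\|Q^t\|^2\le2\mathbb E\Phi(H^t)/\mu$, and
$$\lambda\,\mathbb E\|P^t\|^2\le2\lambda D^2+8\lambda\,\mathbb E\|Q^t\|^2\le2\lambda D^2+\frac1k\mathbb E\Phi(H^t).\tag{3}$$

The matrix $Z_{e-2}$ is known before epoch $e$. So the sum of $\mathbb E\langle\Gamma^t,Z_{e-2}\rangle$ over that epoch equals $\mathbb E\langle B_e,Z_{e-2}\rangle$. By Lemma 3, (2) and (3), the left side of Lemma 1 is at most
$$\frac{mD^2}{2\gamma}+128\gamma v+2\lambda D^2T+\sum_e\mathbb E\big[2\mathcal E(B_e)-\Phi(B_e)\big].$$
Lemma 4 bounds the last sum by $256\mu D^2T/k=4096\lambda D^2T$. By the choice of $\gamma$, the first two terms total at most $512k^2\lambda D^2+16D\sqrt{mv}$. $\square$

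### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $a_t=t(t+1)/2$, $\delta_t=f(X^t)-f^\star$ and $\Gamma^t=t\nabla f(X^{t-1})$. The step size is $t/a_t$. Smoothness and star-convexity give
$$a_t\delta_t\le a_{t-1}\delta_{t-1}+\langle\Gamma^t,P^t-X^\star\rangle+L\|P^t-X^{t-1}\|^2.\tag{4}$$
We have $X^t=\sum_{s\le t}sP^s/a_t$ and $\sum_{t\ge s}1/a_t=2/s$. Jensen's inequality then gives $\sum_t\|X^t\|^2\le2\sum_t\|P^t\|^2$, so
$$\sum_t\|P^t-X^{t-1}\|^2\le6\sum_t\|P^t\|^2.$$
Moreover, $-\mathbb E\sum_t\langle\Gamma^t,X^\star\rangle=-\mathbb E\sum_t\langle\Delta^t,X^\star\rangle\le D\,\mathbb E\|\sum_t\Delta^t\|_*$. Summing (4) and applying Lemma 1 gives $a_T\mathbb E\delta_T\le\mathcal R$. Divide by $a_T\ge T^2/2$. $\square$

**Finite precision.** Suppose that, for some $\Theta\ge2$, we have $\sigma\le\Theta LD$ and
$$\mathbb E[\|G_i^t\|_F^2\mid\text{past}]\le\Theta^2L^2(D^2+\|X^{t-1}\|^2).$$
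Round every transmitted number to a multiple of $q=D/(129\gamma T^2\sqrt{mn})$. The Lipschitz bounds for $\nabla\varphi$ and $\mathrm{clip}_D$ show that the computed direction $\widetilde P^t$ is within $D/T$ of the exact direction $P^t$ for the same inputs. Lemma 1 still applies to $P^t$.

Inequality (4) now holds with $\widetilde P^t$. Since $\nabla f(X^\star)=0$,
$$\sum_t\langle\Gamma^t,\widetilde P^t-P^t\rangle\le LD\sum_t(\|X^{t-1}\|+D)\le L\sum_t\|\widetilde P^t\|^2+2LD^2T.$$
Using $\|\widetilde P^t\|^2\le2\|P^t\|^2+2D^2/T^2$ and $\lambda=15L$, we obtain
$$a_T\mathbb E\delta_T+L\sum_t\mathbb E\|P^t\|^2\le\mathcal R+16LD^2T.$$
So Theorem 1 persists. The same inequality bounds $\mathbb E\|X^t\|^2/D^2$ by a polynomial in $mnT\Theta$. Since $\gamma\le m/L$, the integers transmitted also have polynomially bounded second moments. An Elias code sends each in $O(\log(mnT\Theta))$ expected bits.

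*Proof of Corollary 1.* Consider one window of $\tau=k^2$ steps, indexed from zero, with mean query point $\bar X$. Each query point satisfies $\|X^{t-1}-\bar X\|^2\le\tau\sum_s\|P^s\|^2$. Expand the gradients around $\bar X$. The linear terms cancel, so
$$\tau\|\nabla f(\bar X)\|_*\le\Big\|\sum_t\Gamma^t\Big\|_*+\frac{L_2\tau^2}2\sum_t\|P^t\|^2 .$$
Smoothness gives $f(X^\tau)-f(X^0)\le\sum_t\langle\Gamma^t,P^t\rangle+\frac L2\sum_t\|P^t\|^2$. Also $\mathbb E\|\sum_t\xi^t\|_*\le\sigma\sqrt{m\tau}$. Since $DL_2\tau^2\le L$, Lemma 1 gives
$$D\tau\,\mathbb E\|\nabla f(\bar X)\|_*\le\mathbb E[f(X^0)-f(X^\tau)]+8196LD^2\tau+17D\sigma\sqrt{m\tau}.$$
Sum over the windows and divide by $DT$. $\square$

### A.4 Proof of Theorem 2

Notation in this subsection is independent of the algorithm. The two parties hold independent Haar matrices $O_1,O_2\in O(d)$. Define the orthogonal map $W(x,y)=(O_2y,O_1x)$ on $\mathbb R^{2d}$.

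**Proposition 2 (Nearly fixed vectors are hard to find).** *Let $\beta\ge1$ and $d\ge C\beta^{32}$. If a protocol exchanges $S\le\beta d/10$ bits, then with probability at least $0.97$ its output $z\in\mathbb R^{2d}$ satisfies*
$$\|z\|\le10400\,\beta\,\|z-Wz\|.$$

We need two auxiliary lemmas.

**Lemma 5 (Information bounds the means).** *Let $\pi$ be the transcript of a finite deterministic protocol, and let $|\pi|$ be its length. Put $A=\mathbb E[O_1\mid\pi]$ and $B=\mathbb E[O_2\mid\pi]$. Then*
$$\mathbb E(\|A\|_F^2+\|B\|_F^2)\le5\,\mathbb E|\pi|/d.$$

*Proof.* Write a standard Gaussian $d\times d$ matrix as $G=O|G|$, where $O$ is Haar and independent of $|G|$. Then $\mathbb E[G\mid O]=aO$ with $a=\mathbb E\|G\|_*/d$. We have $\mathbb E\sum s_i(G)^2=d^2$ and $\mathbb E\sum s_i(G)^4\le3d^3$, so Hölder's inequality gives $a^2\ge d/3$. By Jensen's inequality,
$$\mathbb Ee^{\langle M,O\rangle}\le e^{3\|M\|_F^2/(2d)}.$$

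Fix a transcript of probability $p$, and let $u=\|A\|_F^2+\|B\|_F^2$ there. Use $M=dA/3$ for $O_1$ and $M=dB/3$ for $O_2$. Conditional Jensen gives $pe^{du/3}\le e^{du/6}$, so $u\le6\ln(1/p)/d$. Average over transcripts. The entropy of a prefix-free binary string is at most $\ln2$ times its expected length. $\square$

**Lemma 6 (A trace controls the resolvent).** *Let $\|M\|<1$, $R=(I-M)^{-1}$ and $E=R+R^\top-2I$. Then*
$$\max\{\lambda_{\max}(E),0\}\le2\,\mathrm{tr}(R-I)+8\|M\|_*.$$

*Proof.* For $v=(I-M)u$ we have $2\langle v,Rv\rangle=\|v\|^2+\|u\|^2-\|Mu\|^2\ge\|v\|^2$. Hence $E\succeq-I$.

Remove from $M$ the singular components with value above $1/2$. There are $j\le2\|M\|_*$ of them. Call the remainder $M_0$ and define $E_0$ from it in the same way. Then $\|E_0\|_*\le4\|M\|_*$ and $\mathrm{rank}(E-E_0)\le2j$.

By interlacing and $E\succeq-I$, the negative eigenvalues of $E$ sum to at least $-2j-\|E_0\|_*\ge-8\|M\|_*$. The positive eigenvalues therefore sum to at most $\mathrm{tr}E+8\|M\|_*$. $\square$

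*Proof of Proposition 2.* Fix all random coins. Given any prefix of the transcript, $O_1$ and $O_2$ are independent. A bit sent by one party does not change the conditional law of the other party's matrix.

**Step 1: Make the posteriors concentrated.** Let $\eta=\sqrt{40/d}$. Call a transcript *clean* if
$$\mathrm{Var}(x^\top O_iy\mid\text{transcript})\le\eta\quad\text{for all unit }x,y\text{ and }i=1,2.$$
The empty transcript is clean, since these variances equal $1/d$.

After each original bit, its sender $i$ adds bits until the transcript is clean again. To add a bit, it takes a violating pair $x,y$, chosen by a fixed public rule. It then sends the sign of $\xi=x^\top O_iy-\mathbb E[x^\top O_iy\mid\text{transcript}]$.

Since $|\xi|\le2$, we have $\mathbb E|\xi|\ge\eta/2$. The added bit therefore changes the conditional mean of $O_i$ by an expected squared Frobenius norm of at least $(\mathbb E|\xi|)^2\ge10/d$.

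Truncate the new protocol at any finite length, and let $S'$ be the expected number of added bits. Orthogonality of martingale increments and Lemma 5 give $10S'/d\le5(S+S')/d$, so $S'\le S$. Letting the truncation grow shows that the new protocol ends almost surely.

Call an original bit together with its added bits a *step*. Let $A_t,B_t$ be the conditional means of $O_1,O_2$ after $t$ steps. They are martingales of contractions that start at zero, and only one changes in each step. The transcript is clean after every step, and
$$\mathbb E(\|A_t\|_F^2+\|B_t\|_F^2)\le10S/d\le\beta.\tag{5}$$
Stop both martingales if $\|A_t\|_F^2+\|B_t\|_F^2$ exceeds $100\beta$. By Doob's inequality this happens with probability at most $0.01$. Inequality (5) holds for the stopped martingales as well.

**Step 2: A potential that is nearly conserved.** Let $\theta=1/(1300\beta)$ and $\zeta=1-\theta$. Define
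$$R_t=(I-\zeta A_tB_t)^{-1},\qquad\Psi_t=\mathrm{tr}(R_t-I).$$
Then $\|R_t\|\le1/\theta$ and $\Psi_0=0$. We claim that the final value satisfies $\mathbb E\Psi\le\beta$.

Suppose the first party speaks in step $t+1$, and write $\Delta_t=A_{t+1}-A_t$. Two uses of the resolvent identity give
$$\Psi_{t+1}-\Psi_t=\zeta\,\mathrm{tr}(R_t\Delta_tB_tR_t)+\zeta^2\,\mathrm{tr}(R_t\Delta_tB_tR_t\Delta_tB_tR_{t+1}).$$
The first term has conditional mean zero. The second is at most $\theta^{-2}\|\Delta_t\|_F\|B_tR_t\Delta_tB_t\|_F$ in absolute value. By (5) and Cauchy–Schwarz, the first party's total contribution to $\mathbb E\Psi$ is at most
$$\theta^{-2}\sqrt{\beta\,\Sigma},\qquad\Sigma:=\sum_t\mathbb E\|B_tR_t\Delta_tB_t\|_F^2.\tag{6}$$

To bound $\Sigma$, divide time into phases. Let $\epsilon=\eta^{1/4}\le1$. A new phase begins as soon as $(A_t,B_t)$ is at Frobenius distance more than $\epsilon$ from its value at the start of the current phase. By (5) and orthogonality of increments, the expected number of phases is at most $1+\beta/\epsilon^2\le2\beta/\epsilon^2$.

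If $t$ lies in the phase that begins at $\tau$, then $\|B_t-B_\tau\|\le\epsilon$ and $\|R_t-R_\tau\|\le2\epsilon/\theta^2$. Hence
$$\|B_tR_t\Delta_tB_t\|_F\le\|B_\tau R_\tau\Delta_tB_\tau\|_F+4\epsilon\theta^{-2}\|\Delta_t\|_F.\tag{7}$$
Condition on the transcript at a phase start $\tau$ that precedes the stopping time. Orthogonality of increments gives the first inequality below. Cleanliness, applied to each matrix entry, gives the second:
$$\mathbb E_\tau\sum_{t\ge\tau}\|B_\tau R_\tau\Delta_tB_\tau\|_F^2\le\mathbb E_\tau\|B_\tau R_\tau(O_1-A_\tau)B_\tau\|_F^2\le\eta\|B_\tau R_\tau\|_F^2\|B_\tau\|_F^2\le10^4\eta\theta^{-2}\beta^2 .$$
Square (7) and sum over the phases to obtain
$$\Sigma\le\frac{4\beta}{\epsilon^2}\cdot10^4\eta\theta^{-2}\beta^2+32\epsilon^2\theta^{-4}\beta\le C\beta^5\sqrt\eta .$$
So (6) is at most $C\beta^5\eta^{1/4}$.

The potential is unchanged when $A$ and $B$ are exchanged, because $AB$ and $BA$ have the same eigenvalues. The same bound therefore holds for the second party. Thus $\mathbb E\Psi\le C\beta^5d^{-1/8}$, which is at most $\beta$ by the assumption on $d$.

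**Step 3: The means have no nearly fixed vector.** Let $A,B$ be the final means, and apply Lemma 6 with $M=\zeta AB$. By (5), $\mathbb E\|AB\|_*\le\beta/2$. Hence $\mathbb E\max\{\lambda_{\max}(E),0\}\le6\beta$. With probability at least $0.98$, the martingales were not stopped and $\lambda_{\max}(E)\le600\beta$. We work on this event.

Suppose a unit vector $y$ had $\|y-ABy\|\le\theta$. Then $v=(I-M)y$ would satisfy $\|v\|\le2\theta$ and $\langle v,Rv\rangle=\langle v,y\rangle\ge\theta$. This gives $\lambda_{\max}(E)\ge1/(2\theta)-2>600\beta$, a contradiction. So $\|y-ABy\|\ge\theta\|y\|$ for all $y$.

Write the output as $z=(x,y)\ne0$, and let $e=(x-By,\ y-Ax)=(e_1,e_2)$. Then $y-ABy=e_2+Ae_1$ and $\|x\|\le\|y\|+\|e_1\|$. It follows that $\|e\|\ge\theta\|z\|/4$.

Given the transcript, $\langle e/\|e\|,\,z-Wz\rangle$ has mean $\|e\|$. By cleanliness and conditional independence, its variance is at most $\eta\|z\|^2$. By Chebyshev's inequality it is at least $\theta\|z\|/8$, except with probability $64\eta/\theta^2\le0.01$. $\square$

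*Proof of Theorem 2.* Let $b$ be the first coordinate vector of $\mathbb R^{2d}$, and let $h=1/(62400\beta)$ with $\beta\ge1$. For $z=(x,y)$, set
$$F_1(z)=\|O_1x-y\|^2+\tfrac{h^2}2\|z\|^2-\langle b,z\rangle,\qquad F_2(z)=\|O_2y-x\|^2+\tfrac{h^2}2\|z\|^2-\langle b,z\rangle.$$
Both functions are $5$-smooth and $h^2$-strongly convex. Their average has Hessian $H=(2+h^2)I-W-W^\top$ and minimizer $z^\star=H^{-1}b$.

We first estimate $z^\star$. For odd $j$ we have $\langle b,W^jb\rangle=0$. The quantity $\langle b,W^{2j}b\rangle$ is distributed as $u^\top O^ju$, with $O$ Haar and $u$ an independent uniform unit vector. Its second moment is at most $(\mathbb E(\mathrm{tr}\,O^j)^2+2d)/d^2$. For $4j\le d$, one has $\mathbb E(\mathrm{tr}\,O^j)^2\le j+1$ (Diaconis & Evans, 2001). Using the trivial bound for larger $j$, we get
$$\mathbb E\langle b,W^jb\rangle^2\le4|j|/d\qquad(j\ne0).$$

The Poisson kernel gives $H^{-1}=\sum_{j\in\mathbb Z}c_jW^j$. Here $c_j=c_0\vartheta^{|j|}$, $c_0=1/(h\sqrt{4+h^2})$, and $\vartheta\in(0,1)$ solves $\vartheta+1/\vartheta=2+h^2$. Similarly $H^{-2}=\sum_jc_j'W^j$, where $c'=c*c$ and $c_0'=(2+h^2)c_0^3$.

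We have $\sum_j|j|(c_j+c_j')\le Ch^{-5}$. So $\langle b,z^\star\rangle$ and $\|z^\star\|^2$ differ from $c_0$ and $c'_0$ by at most $Ch^{-5}/\sqrt d$ in expected absolute value. For $d\ge C\beta^{32}$, with probability at least $0.99$,
$$\|z^\star\|_H^2=\langle b,z^\star\rangle\le h^{-1},\qquad\tfrac19h^{-3}\le\|z^\star\|^2\le h^{-3}.\tag{8}$$

Let $z$ be the output and $g=\|z-z^\star\|_H$. Since $\|z-Wz\|\le\|z\|_H$, Proposition 2 gives $\|z\|\le(h^{-1/2}+g)/(6h)$. Therefore
$$\tfrac13h^{-3/2}\le\|z\|+\|z-z^\star\|\le\frac{h^{-1/2}+g}{6h}+\frac gh .$$
This gives $g\ge h^{-1/2}/7$. With probability at least $0.96$,
$$F(z)-F^\star=\frac{g^2}2\ge\frac1{98h}\ge\frac{F(0)-F^\star}{49}.\tag{9}$$
Choose $\beta$ so that $h=\sqrt{5/\kappa}$. $\square$

### A.5 Proof of Theorem 3

It suffices to prove the three terms separately. Workers that are not mentioned hold the zero function, and the other local functions are rescaled to give the stated average. The messages of the zero workers can be simulated by everyone.

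**Communication.** We may assume $S\le mn\sqrt T$, since otherwise the first term dominates the second. Let $d=\lfloor mn/2\rfloor$ and $\beta=\max\{1,200S/d\}$. The assumption on $n$ ensures $d\ge C\beta^{32}$.

Let $\iota:\mathbb R^{2d}\to\mathbb R^{m\times n}$ be a public, uniformly random linear isometry. Give two workers exact gradients of suitable multiples of $F_1$ and $F_2$ from Appendix A.4, so that
$$f(X)=\frac{La^2}{5m}F(\iota^\top X/a),\qquad a=\frac{D\sqrt m\,h^{3/2}}6 .$$
This function is $(L/m)$-smooth in the Frobenius norm, so it satisfies Assumption 1.

Its minimizer $a\iota z^\star$ has a uniformly random direction. A standard Gaussian $m\times n$ matrix has spectral norm at most $3\sqrt n$ and Frobenius norm at least $\sqrt{mn}/2$, with probability at least $0.99$. With that probability $\|\iota z^\star\|\le6\|z^\star\|/\sqrt m$. On the event (8), the minimizer then has spectral norm at most $D$.

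Cut off the protocol once these two workers have sent $20S$ bits. On an admissible instance this changes the run with probability at most $0.1$. By (9), with probability at least $0.8$ the instance is admissible and the error is at least
$$\frac{La^2}{5m}\cdot\frac1{98h}=\frac{LD^2h^2}{17640}\ge cLD^2\min\{1,(mn/S)^2\}.$$

**Gradient evaluations.** Give the whole objective to one worker, with exact gradients. The protocol is then a randomized algorithm with $T$ gradient queries.

Let $p=T+1$ and $\delta=1/(4p)$. Let $u_1,\dots,u_p$ be independent uniform unit vectors in $\mathbb R^n$. Write $x_j$ for row $j$ of $X$, and put $|X|^2=p^{-1}\sum_{j\le p}\|x_j\|^2\le\|X\|^2$. Define
$$y_0(X)=\chi(|X|)-1,\qquad y_j(X)=\langle u_j,x_j\rangle-j\delta\quad(1\le j\le p),$$
where $\chi(s)$ equals $0$ on $[0,1]$, $(s-1)^2/2$ on $[1,2]$, and $s-3/2$ beyond.

For a probability vector $\alpha$ on $\{0,\dots,p\}$, let $q_l=\sum_{j\le l}2^{j-l-1}\alpha_j$ for all integers $l\ge0$. Set
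$$\psi(\alpha)=2\ln2+\sum_{l\ge0}q_l\ln q_l,\qquad f(X)=\max_\alpha\Big\{\sum_j\alpha_jy_j(X)-\frac\delta2\psi(\alpha)\Big\}.$$
The function $f$ is convex. Since $\psi$ vanishes at the vertices, $f\ge\max_jy_j$.

*Smoothness.* The sequence $q$ is a probability distribution, and $\alpha_j=2q_j-q_{j-1}$ with $q_{-1}=0$. By Pinsker's inequality, $\psi$ is $\frac19$-strongly convex in $\ell_1$. So the maximizer is unique, and it is $(18/\delta)$-Lipschitz in $y$ from $\ell_\infty$ to $\ell_1$. Each $y_j$ is $1$-Lipschitz in the spectral norm, and $y_0$ is $1$-smooth. Since $\nabla f=\sum_j\alpha_j\nabla y_j$, Assumption 1 holds with constant $73p$.

*Locality.* The entropy has infinite slope at $q_0=0$, so the maximizer has $\alpha_0>0$ and all $q_l>0$. From $q_{l+1}\ge q_l/2$ we get $\partial_{j+1}\psi\ge\partial_j\psi-\ln2$. The optimality conditions then imply
$$\alpha_j=0\quad\text{whenever }y_j\le y_i-(j-i)\delta/2\text{ for some }i<j.\tag{10}$$
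Let $X^\star$ have rows $-u_1,\dots,-u_p$ followed by zeros. By (10), $f(X^\star)=-1$. This is the minimum, because $f\ge y_0\ge-1$. The Gram matrix of the $u_j$ has expected squared Frobenius distance at most $p^2/n$ from $I$. Hence $\|X^\star\|\le2$ with probability at least $0.9$.

Call $X$ *$t$-blind* if $|\langle u_j,x_j\rangle|\le\delta|X|/20$ for all $j\ge t$. At such a point, (10) gives $\alpha_j=0$ for all $j>t$. To see this, take $i=t$ if $|X|\le4$ and $i=0$ otherwise. Thus $\nabla f(X)=\nabla f^{[t]}(X)$, where $f^{[t]}$ restricts $\alpha$ to $\{0,\dots,t\}$ and depends only on $u_1,\dots,u_t$.

*Coupling.* Run the algorithm with query $t$ answered by $\nabla f^{[t]}$, and regard the output as query $p$. Query $t$ is then independent of $u_t,\dots,u_p$. By Markov's inequality, it fails to be $t$-blind with probability at most $400p/(n\delta^2)$. The total failure probability is at most $6400p^4/n\le0.1$.

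If no failure occurs, this run coincides with the true run. Its output is $p$-blind, so $f\ge\max\{y_0,y_p\}\ge-1/2$ there. The error is at least $1/2$. Rescaling the radius from $2$ to $D$ and the smoothness from $73p$ to $L$ gives error at least $LD^2/(584p)$, on an admissible instance, with probability at least $0.8$.

**Noise.** Let $a=\min\{L/m,\ \sigma/(D\sqrt{mT})\}$, and let $\nu_1,\dots,\nu_m$ be independent uniform signs. Give one worker the objective
$$f(X)=\frac a2\sum_{i\le m}(X_{ii}-\nu_iD)^2,$$
with independent $\mathcal N(0,\sigma^2/m)$ noise on each diagonal entry of the gradient. Assumptions 1–3 hold.

The queries reveal only $T$ noisy observations of each $aD\nu_i$. Their mean has standard deviation $\sigma/\sqrt{mT}\ge aD$. Any estimate of $\nu_i$ is therefore wrong with probability at least $0.15$, and each wrong sign of $\widehat X_{ii}$ costs at least $aD^2/2$. The expected error is at least $0.075\min\{LD^2,\sigma D\sqrt{m/T}\}$. $\square$
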